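\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\bj}{\mathbf j}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Distributionally robust optimization with polynomial densities:\\
dimension-free algorithms for product reference measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ambiguity sets of sum-of-squares polynomial densities exclude the discrete worst-case distributions of classical distributionally robust optimization. With $m$ uncertain parameters and densities of degree $2r$, however, a worst-case expectation is an eigenvalue of a matrix of order $\binom{m+r}{r}$, and the existing algorithms do not cover the recourse costs of two-stage problems. We remove both obstacles for product reference measures that satisfy a uniform moment condition, {\em e.g.}, uniform, Gaussian or exponential measures. For any cost function with standard deviation at most $\sigma$, a randomized algorithm estimates the worst-case expectation to within $\varepsilon\sigma$ from $C\varepsilon^{-O(r)}$ function evaluations. The constant $C$ depends on $r$ but not on $m$, and the remaining work is linear in $m$. The proof shows that a near-optimal density is the square of a linear combination of a dimension-free number of explicit random polynomials. As a consequence, convex two-stage distributionally robust problems with Lipschitz costs can be solved to a prescribed additive accuracy with a dimension-free number of second-stage solves. The algorithm uses correlated scenarios, and this is necessary: on the hypercube, any method based on independent scenarios needs $\Omega(m^{r/2})$ of them.
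\end{abstract}

\noindent{\bf Keywords:} distributionally robust optimization, sum-of-squares polynomials, generalized eigenvalue problem, two-stage stochastic programming, oracle complexity

\noindent{\bf AMS classification:} 90C15, 90C22, 90C60

\section{Introduction}\label{sec:intro}
Much of the success of stochastic programming rests on the fact that Monte Carlo sampling is insensitive to dimension. An expected cost can be estimated to within $\varepsilon$ standard deviations from $O(\varepsilon^{-2})$ scenarios, however many parameters are uncertain, and convex two-stage problems can be solved with a similar effort~\cite{NJLS}. Distributionally robust optimization replaces the expectation with its worst case over an {\em ambiguity set} of distributions. Sampling remains effective if this worst case depends only on the nominal distribution of the cost, as it does for $\chi^2$-balls~\cite{LCDS}. Ambiguity sets that reflect the geometry of the parameter space are harder to handle. For moment and Wasserstein ambiguity sets, two-stage linear programs are NP-hard in general~\cite{BDNT,HK}, and the worst-case distributions are typically discrete.

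To exclude such distributions, de Klerk, Kuhn and Postek~\cite{KKP} proposed the ambiguity set
\[
\cP_r=\Big\{h\in\Sigma[z]_r\;:\;\int h\,d\mu=1\Big\},
\]
where $\mu$ is a reference probability measure on $\R^m$, and $\Sigma[z]_r$ is the cone of sum-of-squares (SOS) polynomials of degree at most $2r$. The {\em worst-case expectation}
\begin{equation}\label{eq:wce}
\lambda_r(f)=\sup_{h\in\cP_r}\int f(z)h(z)\,d\mu(z)
\end{equation}
of a cost function $f$ is level $r$ of Lasserre's measure-based hierarchy~\cite{Las11} for maximizing $f$. Two limitations of this model are identified in the conclusions of~\cite{KKP}. First, the method given there does not apply to the recourse functions of two-stage programs. Second, it scales poorly, because it works with matrices of order $\binom{m+r}{r}$.

This paper shows that both limitations disappear, in the sense of complexity theory, if $\mu$ is a product measure and one accepts the kind of error that is customary in Monte Carlo sampling. All upper bounds hold under Assumption~\ref{ass} below, which bounds certain moments of the marginals of $\mu$ by a number $\kappa$. Throughout, $C$ denotes constants that depend only on $r$ and $\kappa$, and $c$ denotes absolute constants. Our contributions are the following.
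\begin{itemize}
\item[\em (i)] {\em Dimension reduction:} We construct $O(2^r\delta^{-4r-4})$ random polynomials of degree at most $r$ whose span contains an optimizer of the eigenvalue problem behind~\eqref{eq:wce}, up to errors of order $\delta$ (Theorem~\ref{thm:compress}). Their number does not depend on $m$, and $f$ only needs to be square-integrable.
\item[\em (ii)] {\em Computational tractability:} If $f$ has standard deviation at most $\sigma$, then $\lambda_r(f)$ can be estimated to within $\varepsilon\sigma$, with probability $1-\varepsilon$, using $C\varepsilon^{-cr}$ evaluations of $f$ and $Cm\varepsilon^{-cr}$ further operations (Theorem~\ref{thm:main}). The algorithm also returns weighted scenarios that represent a near-worst-case distribution.
\item[\em (iii)] {\em Modeling power:} If the cost is convex and Lipschitz in a decision vector, its worst-case expectation can be minimized to a comparable additive accuracy with $C\varepsilon^{-cr}$ calls to a first-order oracle (Theorem~\ref{thm:opt}). This covers two-stage programs. Strictly feasible moment conditions add a factor that is polynomial in their number, with an exponent independent of $r$ (Corollary~\ref{cor:moments}).
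\item[\em (iv)] {\em Lower bounds:} For the uniform measure on the hypercube, independent scenarios cannot achieve a sufficiently small fixed accuracy unless there are $\Omega(m^{r/2})$ of them, and every algorithm needs $\Omega(2^r)$ evaluations if $m\ge r$ (Theorem~\ref{thm:lower}).
\end{itemize}
Our constants $c$ and $C$ are large. The bounds improve on the eigenvalue formulation when $m$ is large compared with a fixed power of $1/\varepsilon$, and we make no claim about practical performance.

Most work on the measure-based hierarchy concerns its convergence as $r\to\infty$ for fixed $m$; see~\cite{KL,SL} for compact supports and~\cite{GKK} for the Gaussian measure. Cheaper variants restrict the density, for example to products of low-degree SOS polynomials~\cite[\S3]{KKP} or to univariate polynomials in $f$~\cite{Las21}. At a given degree they yield weaker bounds than~\eqref{eq:wce}. We know of no earlier algorithm that approximates $\lambda_r(f)$ itself in time $m^{o(r)}$.

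The closest algorithmic results estimate the eigenvalues of a symmetric matrix from a sketch or sample of dimension-free size, with an error of $\varepsilon$ times the Frobenius norm~\cite{SW}; see also~\cite{AN,MWW}. For $r=1$, our construction resembles the randomized range finder~\cite{HMT}. For $r\ge2$ these methods do not suffice, because the matrix behind~\eqref{eq:wce} is far from having low rank. Already for a standardized linear function of $z_1$, its Frobenius norm is at least of order $m^{(r-1)/2}$. Only the part of its spectrum above $\lambda_{r-1}(f)$ can be compressed. This mirrors the Hunziker--van Winter--Zhislin theorem for few-body Schr\"odinger operators~\cite[\S XIII.5]{RS}, and our expansion of the eigenvector is a version of the pull-through formula of quantum field theory; see, {\em e.g.},~\cite{BFS}. We also use Maurey's sampling argument~\cite{Pisier} and random partitions in the spirit of color coding~\cite{AYZ}. Accessing the low-degree part of a function through correlated queries is a familiar technique in property testing and learning~\cite{DMN,DKKTZ,OD}.

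The paper is organized as follows. Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:compress} proves the dimension reduction, and Section~\ref{sec:algo} turns it into an algorithm. Section~\ref{sec:opt} treats two-stage problems and moment information, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Lasserre's measure-based hierarchy for product measures}\label{sec:prelim}
Fix $r\ge1$. We write $\langle u,v\rangle=\int uv\,d\mu$ and $\|\cdot\|_p$ for the $L^p$-norm. The Euclidean norm of a vector or array is $|\cdot|$; for matrices this is the Frobenius norm. For a multi-index $\alpha$ we put $|\alpha|=\sum_i\alpha_i$ and $\supp\alpha=\{i:\alpha_i\ne0\}$. Let $V_k$ be the space of polynomials of degree at most $k$, and let $P_k$ be the orthogonal projection onto it. Each $h\in\cP_r$ is a convex combination of squares of unit vectors in $V_r$, so
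\[
\lambda_r(f)=\max\big\{\langle f,q^2\rangle\;:\;q\in V_r,\ \|q\|_2=1\big\}.
\]

\begin{assumption}\label{ass}
The reference measure is a product $\mu=\mu_1\otimes\cdots\otimes\mu_m$ of probability measures on $\R$, each with more than $r$ support points. The orthonormal polynomials $p_{i,0}=1,p_{i,1},\dots,p_{i,r}$ of $\mu_i$ satisfy $\|p_{i,a}\|_{16r}\le\kappa$ for all $i$ and $a$.
\end{assumption}

This assumption is in force from now on. The products $p_\alpha(z)=\prod_ip_{i,\alpha_i}(z_i)$ with $|\alpha|\le r$ form an orthonormal basis of $V_r$. Every $f\in L^2(\mu)$ has an orthogonal Hoeffding decomposition $f=\sum_{S\subseteq\{1,\dots,m\}}f_S$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them~\cite[\S8.3]{OD}. In complexity statements the $p_{i,a}$ are given. An arithmetic operation, a draw from $\mu_i$ and a uniform draw from $[0,1]$ each have unit cost.

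\begin{lemma}\label{lem:hyper}
For all $u,v\in V_r$, $h\in\cP_r$ and $f\in L^2(\mu)$,
\[
\|u\|_8\le C\|u\|_2,\qquad \|h\|_2\le C,\qquad |\langle f,uv\rangle|\le C\|f\|_2\|u\|_2\|v\|_2 .
\]
If $f\neq0$ has mean zero, then $\lambda_r(f)\ge\|P_rf\|_2^2/(C\|f\|_2)$.
\end{lemma}
\begin{proof}
If $\E[Y|X]=0$, then $\|X+Y\|_8^2\le\|X\|_8^2+7\|Y\|_8^2$ by \cite[Proposition~2.1]{Rio}. Applying this to each coordinate in turn gives $\|u\|_8^2\le\sum_S7^{|S|}\|u_S\|_8^2$. Here $u_S=0$ for $|S|>r$. Every other $u_S$ is a combination of at most $r^r$ basis polynomials, each with $\|p_\alpha\|_8\le\kappa^r$. This proves the first inequality. The next two follow from the triangle and H\"older inequalities.

For the last claim we may assume $P_rf\ne0$. Let $C_0\ge1$ be the constant in the third inequality, and put $u=P_rf/\|P_rf\|_2$ and $t=\|P_rf\|_2/(C_0\|f\|_2)\le1$. Then $\|1+tu\|_2^2\le2$ and $\langle f,(1+tu)^2\rangle\ge2t\|P_rf\|_2-C_0t^2\|f\|_2=t\|P_rf\|_2$.
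\end{proof}

For polynomial costs of degree at most $r$, the premium $\lambda_r(f)-\int f\,d\mu$ is therefore within a factor $C$ of the standard deviation of $f$. This makes the standard deviation the natural unit for errors.

\subsection{Examples of admissible reference measures}
Assumption~\ref{ass} is invariant under affine changes of the individual coordinates. It thus holds, with $\kappa$ depending only on $r$, for all products of uniform, normal and exponential distributions. It also holds for lognormal marginals whose scale parameters lie in a fixed compact subset of $(0,\infty)$. This includes all reference measures in the numerical experiments of~\cite{KKP}.

Some dependent reference measures reduce to this case. The value $\lambda_r(f)$ is invariant under invertible affine changes of variables, which covers all nondegenerate Gaussian measures. For the uniform measure on the simplex $\{z\in\R^m_+:\sum_iz_i\le1\}$, write $z=(w_1,\dots,w_m)/s$, where $w_0,\dots,w_m$ are independent standard exponential variables with sum $s$. Then $z$ is independent of $s$. For fixed $s$, a polynomial of degree at most $r$ in $w$ is one in $z$. Conversely, $s^rq(z)$ is a polynomial of degree at most $r$ in $w$ for every $q\in V_r$. Hence $\lambda_r(f)$ on the simplex equals $\lambda_r(f(z(\cdot)))$ for the exponential product measure.

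\section{A Lasserre-type eigenvalue problem of dimension-free order}\label{sec:compress}
In this section $\|f\|_2\le1$.

\subsection{Lowering operators and commutators}
We identify the span of the $p_\alpha$, $\alpha\in\{0,\dots,r\}^m$, isometrically with $(\R^{r+1})^{\otimes m}$. Let $e_0,\dots,e_r$ be the standard basis of $\R^{r+1}$, and define a basis of the square matrices of order $r+1$ by
\[
J_{(0,0)}=I,\qquad J_{(a,b)}=e_ae_b^\top\quad\text{for }(a,b)\ne(0,0).
\]
The {\em lowering operators} are $A_\alpha=\bigotimes_iJ_{(0,\alpha_i)}$. Write $\beta\sqsubseteq\alpha$ if $\beta_i\in\{0,\alpha_i\}$ for all $i$. Then $A_\beta p_\alpha=p_{\alpha-\beta}$ if $\beta\sqsubseteq\alpha$, and $A_\beta p_\alpha=0$ otherwise. Consequently, for $|\alpha|\le k\le r$,
\begin{equation}\label{eq:lower}
A_\alpha P_k=P_{k-|\alpha|}A_\alpha,\qquad \langle1,A_\alpha u\rangle=\langle p_\alpha,u\rangle,\qquad \sum_\beta P_rA_\beta^\top A_\beta P_r\preceq2^rI .
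\end{equation}
The last operator is diagonal, with entry $2^{|\supp\alpha|}$ at $p_\alpha\in V_r$. For a pair of multi-indices $\tau=(\alpha,\alpha')$, put $\tau_i=(\alpha_i,\alpha_i')$ and $J_\tau=\bigotimes_iJ_{\tau_i}=A_\alpha^\top A_{\alpha'}$.

Next, define matrix-valued functions of one real variable by
\begin{equation}\label{eq:M}
M_{i,0}=(p_{i,a}p_{i,b})_{a,b=0}^r,\qquad M_{i,a}=J_{(0,a)}M_{i,0}-M_{i,0}J_{(0,a)}\quad(1\le a\le r),
\end{equation}
and expand them as $M_{i,a}=\sum_ts_{i,a,t}J_t$, where $t\in\{0,\dots,r\}^2$. The coefficient of $I$ is the $(0,0)$ entry, so $s_{i,0,0}=1$. All other $s_{i,a,t}$ have mean zero, because $M_{i,0}$ has mean $I$ and the commutators therefore have mean zero. Each $s_{i,a,t}$ is a signed sum of at most four products $p_{i,b}p_{i,b'}$, whence $\|s_{i,a,t}\|_{8r}\le4\kappa^2$. Set
\[
F_\beta=\int f(w)\bigotimes_iM_{i,\beta_i}(w_i)\,d\mu(w)=\sum_\tau y_{\beta,\tau}J_\tau,\qquad
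y_{\beta,\tau}=\int f(w)\prod_is_{i,\beta_i,\tau_i}(w_i)\,d\mu(w).
\]
Then $\langle u,F_0u\rangle=\langle f,u^2\rangle$. Taking tensor products of the identities~\eqref{eq:M} yields the Leibniz rule
\begin{equation}\label{eq:leibniz}
A_\alpha F_0=\sum_{\beta\sqsubseteq\alpha}F_\beta A_{\alpha-\beta}.
\end{equation}

Let $S(\beta,\tau)=\{i:(\beta_i,\tau_i)\ne0\}$. For $1\le j\le r$, let $Y_j$ be the matrix whose rows are indexed by the $\beta$ with $|\beta|=j$ and whose columns are indexed by all $\tau$. Its entry is $y_{\beta,\tau}$ if $|S(\beta,\tau)|\le3r$, and zero otherwise. Finally, for a vector $x=(x_\tau)$ put $\cB(x)=\sum_\tau x_\tau P_rJ_\tau P_r$.

\begin{lemma}\label{lem:Y}
The following statements hold.
\begin{itemize}
\item[(a)] $|Y_j|\le C$.
\item[(b)] If $x$ is row $\beta$ of $Y_j$, then $P_rF_\beta P_r=\cB(x)$.
\item[(c)] For orthonormal vectors $\mathsf v_\nu$ and real numbers $\rho_\nu$,
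\[
\Big\|\sum_\nu\rho_\nu\,\cB(\mathsf v_\nu)\otimes\cB(\mathsf v_\nu)\Big\|_\op\le4^r\Big(\sum_\nu\rho_\nu^2\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $S(\beta,\tau)=S$, then only $f_S$ contributes to $y_{\beta,\tau}$, so $|y_{\beta,\tau}|\le(4\kappa^2)^{|S|}\|f_S\|_2$. At most $(r+1)^{3|S|}$ pairs $(\beta,\tau)$ belong to a given $S$. Now sum the squares over $|S|\le3r$.

(b) We have $P_rJ_{(\alpha,\alpha')}P_r=0$ unless $|\alpha|,|\alpha'|\le r$. In that case $|S(\beta,\tau)|\le3r$.

(c) For a pair $\mathbf a=(\alpha,\tilde\alpha)$, put $D_{\mathbf a}=A_\alpha P_r\otimes A_{\tilde\alpha}P_r$. By~\eqref{eq:lower}, $\sum_{\mathbf a}D_{\mathbf a}^\top D_{\mathbf a}\preceq4^rI$. The operator in question equals $\sum_{\mathbf a,\mathbf b}x_{\mathbf a,\mathbf b}D_{\mathbf a}^\top D_{\mathbf b}$, where $x$ is a rearrangement of the array $\sum_\nu\rho_\nu\mathsf v_\nu\otimes\mathsf v_\nu$. Thus $|x|^2=\sum_\nu\rho_\nu^2$. For unit vectors $U$ and $U'$, the Cauchy--Schwarz inequality gives $\sum_{\mathbf a,\mathbf b}|x_{\mathbf a,\mathbf b}|\,|D_{\mathbf a}U|\,|D_{\mathbf b}U'|\le4^r|x|$.
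\end{proof}

\subsection{Random features}
A {\em sign vector} $\xi=(\xi_\tau)$ is generated by drawing independent uniform signs $\xi_{i,t}$ for all $i$ and all $t\ne(0,0)$, and setting $\xi_{i,(0,0)}=1$ and $\xi_\tau=\prod_i\xi_{i,\tau_i}$. It is described by $Cm$ bits and satisfies $\E[\xi\xi^\top]=I$.

A {\em type} is a tuple $\bj=(j_1,\dots,j_\ell)$ of positive integers with $|\bj|=\sum_kj_k\le r$. There are $2^r-1$ types. A {\em seed} $\omega$ of type $\bj$ consists of independent sign vectors $\xi^1,\dots,\xi^\ell$ and an independent partition $I_1,\dots,I_\ell$ of the coordinates, in which each coordinate picks its block uniformly and independently. Let $\chi_k(\beta)=\ell^{|\supp\beta|}$ if $\supp\beta\subseteq I_k$, and $\chi_k(\beta)=0$ otherwise. The associated {\em feature} is the polynomial
\begin{equation}\label{eq:feature}
\phi_{\bj,\omega}=\prod_{k=1}^\ell\phi^k\in V_r,\qquad \phi^k=\sum_{|\beta|=j_k}\chi_k(\beta)\,(Y_{j_k}\xi^k)_\beta\,p_\beta .
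\end{equation}
The factors depend on disjoint sets of coordinates. With $\Xi=Y_{j_1}\xi^1\otimes\cdots\otimes Y_{j_\ell}\xi^\ell$, we therefore have
\begin{equation}\label{eq:featnorm}
\|\phi_{\bj,\omega}\|_2\le r^r|\Xi|,\qquad \E|\Xi|^2=\prod_k|Y_{j_k}|^2\le C .
\end{equation}
For an array $Q$ indexed by the tuples $(\beta_1,\dots,\beta_\ell)$ of multi-indices with $|\beta_k|=j_k$, define
\[
\Pi_\bj Q=\sum Q(\beta_1,\dots,\beta_\ell)\,p_{\beta_1+\dots+\beta_\ell},
\]
where the sum runs over the tuples with pairwise disjoint supports. Each basis polynomial occurs at most $r^r$ times, so $\|\Pi_\bj\|_\op\le C$. The product $\prod_k\chi_k(\beta_k)$ has mean one if the supports are disjoint and vanishes otherwise. Hence
\begin{equation}\label{eq:color}
\E[\phi_{\bj,\omega}\,|\,\xi^1,\dots,\xi^\ell]=\Pi_\bj\Xi .
\end{equation}

Draw $N$ independent seeds of every type. Let $\Phi$ be the vector consisting of the constant $1$ and the $(2^r-1)N$ corresponding features, each feature multiplied by $N^{-1/2}$. By~\eqref{eq:featnorm}, $\E\|\Phi\|_2^2\le C$.

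\begin{theorem}\label{thm:compress}
Let Assumption~\ref{ass} hold, and let $\|f\|_2\le1$, $\delta\in(0,1)$ and $N=\lceil\delta^{-4r-4}\rceil$. Then there exist $q\in V_r$ with $\|q\|_2=1$ and $\langle f,q^2\rangle\ge\lambda_r(f)-r\delta$, and a vector $v_*$ depending on the seeds, such that
\[
\E\|q-v_*^\top\Phi\|_2^2\le C\delta^2\qquad\text{and}\qquad\E|v_*|^2\le C\delta^{-4r-2}.
\]
\end{theorem}
\begin{proof}
{\em Step 1: a gap between two levels.} Write $\lambda_k=\lambda_k(f)$, and let $r'\ge0$ be the smallest integer with $\lambda_{r'}\ge\lambda_r-(r-r')\delta$. If $r'=0$, take $q=1$. Otherwise $\lambda:=\lambda_{r'}>\lambda_{r'-1}+\delta$. Let $q\in V_{r'}$ be a unit vector with $P_{r'}F_0q=\lambda q$. For $1\le k\le r'$, the operator $\lambda-P_{r'-k}F_0$ on $V_{r'-k}$ is symmetric, and its eigenvalues exceed $\delta$. Let $R_k$ be its inverse, extended by zero on the orthogonal complement. Then $\|R_k\|_\op\le1/\delta$.

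{\em Step 2: a finite expansion of $q$.} Let $1\le|\alpha|\le r'$. Apply $A_\alpha$ to the eigenvalue equation and use~\eqref{eq:lower} and~\eqref{eq:leibniz}. Moving the term $\beta=0$ to the other side gives
\[
A_\alpha q=\sum_{0\ne\beta\sqsubseteq\alpha}R_{|\alpha|}F_\beta A_{\alpha-\beta}\,q .
\]
This recursion reaches $A_0=I$ after at most $r'$ steps. As $\langle p_\alpha,q\rangle=\langle1,A_\alpha q\rangle$, we obtain
\begin{equation}\label{eq:expansion}
q=\langle1,q\rangle+\sum_{|\bj|\le r'}\Pi_\bj Q_\bj,\qquad
Q_\bj(\beta_1,\dots,\beta_\ell)=\langle1,R_{n_\ell}F_{\beta_\ell}\cdots R_{n_1}F_{\beta_1}q\rangle,
\end{equation}
where $n_k=j_1+\dots+j_k$.

{\em Step 3: $Q_\bj$ is concentrated on large singular values.} Fix a type with $|\bj|\le r'$. Take singular value decompositions $Y_{j_k}=\sum_{i}\rho_{k,i}\mathsf u_{k,i}\mathsf v_{k,i}^\top$ with $\rho_{k,i}>0$, and put $X_{k,i}=\cB(\mathsf v_{k,i})$. For $\nu=(\nu_1,\dots,\nu_\ell)$ define
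\[
\rho_\nu=\prod_k\rho_{k,\nu_k},\qquad \mathsf u_\nu=\bigotimes_k\mathsf u_{k,\nu_k},\qquad
\theta_\nu=\langle1,R_{n_\ell}X_{\ell,\nu_\ell}\cdots R_{n_1}X_{1,\nu_1}q\rangle .
\]
In~\eqref{eq:expansion} each $F_\beta$ may be replaced by $P_rF_\beta P_r$. Lemma~\ref{lem:Y}(b) thus gives the orthogonal expansion $Q_\bj=\sum_\nu\rho_\nu\theta_\nu\mathsf u_\nu$. We now write $\theta_\nu^2$ as a matrix element on the tensor square of the space. With $Z_k=\sum_i\rho_{k,i}X_{k,i}\otimes X_{k,i}$, this yields
\begin{equation}\label{eq:key}
\sum_\nu\rho_\nu\theta_\nu^2=\big\langle1\otimes1,\,(R_{n_\ell}\otimes R_{n_\ell})Z_\ell\cdots(R_{n_1}\otimes R_{n_1})Z_1\,(q\otimes q)\big\rangle\le C\delta^{-2r},
\end{equation}
because $\|Z_k\|_\op\le4^r|Y_{j_k}|\le C$ by Lemma~\ref{lem:Y}. The point of~\eqref{eq:key} is that $\rho_\nu$ appears to the first power, whereas it is squared in $|Q_\bj|^2$. Let $H=\{\nu:\rho_\nu>\delta^{2r+2}\}$ and $Q_\bj'=\sum_{\nu\in H}\rho_\nu\theta_\nu\mathsf u_\nu$. Then
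\begin{equation}\label{eq:headtail}
|Q_\bj-Q_\bj'|^2=\sum_{\nu\notin H}\rho_\nu^2\theta_\nu^2\le C\delta^2,\qquad\sum_{\nu\in H}\theta_\nu^2\le C\delta^{-4r-2}.
\end{equation}

{\em Step 4: sampling.} Define $b_\bj(\omega)=\sum_{\nu\in H}\theta_\nu\prod_k\mathsf v_{k,\nu_k}^\top\xi^k$. The products in this sum are orthonormal random variables. Therefore $\E b_\bj^2\le C\delta^{-4r-2}$ and $\E[b_\bj\Xi]=Q_\bj'$, and~\eqref{eq:color} implies $\E[b_\bj\phi_{\bj,\omega}]=\Pi_\bj Q_\bj'$.

The nonzero columns $\tau$ of $Y_j$ involve at most $3r$ coordinates. Hence $b_\bj$ and the entries of $\Xi$ are polynomials of degree at most $3r^2$ in independent signs. Bonami's lemma states that $\E P^4\le9^k(\E P^2)^2$ for every such polynomial $P$ of degree $k$~\cite[\S9.1]{OD}. Applying it entry by entry, together with the Cauchy--Schwarz inequality and~\eqref{eq:featnorm}, we find
\[
\E\big[b_\bj^2\|\phi_{\bj,\omega}\|_2^2\big]\le C\,\E b_\bj^2\;\E|\Xi|^2\le C\delta^{-4r-2}.
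\]
The average of $b_\bj(\omega)\phi_{\bj,\omega}$ over $N$ seeds thus approximates $\Pi_\bj Q_\bj'$ with mean square error at most $C\delta^2$. Let $v_*$ have the entry $\langle1,q\rangle$ for the constant, the entries $N^{-1/2}b_\bj(\omega)$ for the features with $|\bj|\le r'$, and zeros elsewhere. Both claims now follow from~\eqref{eq:expansion} and~\eqref{eq:headtail}.
\end{proof}

\section{A randomized implementation in linear time}\label{sec:algo}
A feature may have of the order of $m^r$ coefficients, and we cannot afford to compute them. Its {\em value} at a random point, however, can be estimated from a dimension-free number of values of~$f$.

\begin{lemma}\label{lem:kernel}
Let $d=3r$, $\|f\|_2\le1$ and $\eta\in(0,1)$. Let $x=(x_1,\dots,x_m)$ have independent components, and let $w\sim\mu$ be independent of $x$. Suppose that the kernels $K_i(x_i,w_i)$ have mean zero in each argument and satisfy $\|K_i\|_{2d+2}\le C$, and that $x_i$ can be sampled and $K_i$ evaluated in $C$ operations. Define
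\[
\mathcal K_S(x)=\int f(w)\prod_{i\in S}K_i(x_i,w_i)\,d\mu(w),\qquad \mathcal K(x)=\sum_{|S|\le d}\mathcal K_S(x).
\]
Given $x$, one can compute a random estimate $\widetilde{\mathcal K}$ with $\E|\widetilde{\mathcal K}-\mathcal K(x)|^2\le C\eta^2$ from $C\eta^{-4}$ evaluations of $f$ and $Cm\eta^{-4}$ operations. The expectation includes the randomness of $x$. The estimate depends on $x$ only through the functions $K_i(x_i,\cdot)$.
\end{lemma}
\begin{proof}
Draw independent copies $x'$ of $x$ and $w,w'\sim\mu$, and put
\[
D_i=K_i(x_i,w_i)-K_i(x_i,w_i')-K_i(x_i',w_i)+K_i(x_i',w_i').
\]
Let $\Lambda\in[1,C]$ bound all norms $\|D_i\|_{2d+2}$, let $b=\Lambda\eta^{-1/d}$, and let $\bar D_i$ be $D_i$ clipped to $[-b,b]$. Set $\bar K_i=\E[\bar D_i|x_i,w_i]$. The variable $\bar D_i$ changes sign if $x_i,x_i'$ or $w_i,w_i'$ are swapped, so $\bar K_i$ has mean zero in each argument. Since $K_i=\E[D_i|x_i,w_i]$, both kernels have $L^2$-norm at most $\Lambda$, and
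\[
\|\bar K_i-K_i\|_2^2\le b^{-2d}\,\E|D_i|^{2d+2}\le\Lambda^2\eta^2 .
\]
Define $\bar{\mathcal K}_S$ from the $\bar K_i$ in the same way as $\mathcal K_S$. Both functions depend only on the $x_i$ with $i\in S$, have mean zero in each of them, and involve $f$ only through $f_S$. Terms belonging to different sets $S$ are thus orthogonal, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:KS}
\|\bar{\mathcal K}_S\|_2\le\Lambda^{|S|}\|f_S\|_2\quad\text{for all }S,\qquad
\|\bar{\mathcal K}_S-\mathcal K_S\|_2\le C\eta\|f_S\|_2\quad\text{for }|S|\le d.
\end{equation}

For $t\in[0,1/b]$, build a scenario $W$ by setting, independently for each $i$,
\[
W_i=w_i\ \text{ with probability }\tfrac12(1+t\bar D_i),\qquad W_i=w_i'\ \text{ otherwise.}
\]
Given $x$, the $W_i$ are independent and have the densities $1+t\bar K_i(x_i,\cdot)$ with respect to $\mu_i$. Hence $W\sim\mu$ unconditionally, and
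\[
U(t):=\E[f(W)\,|\,x]=\sum_St^{|S|}\bar{\mathcal K}_S(x).
\]
Let $\mathcal L$ be the linear functional that interpolates a function at the nodes $k/(2db)$, $k=0,\dots,2d$, by a polynomial of degree at most $2d$ and adds up the coefficients of $t^0,\dots,t^d$. By scaling, $\mathcal L$ is a combination of the values at the nodes with weights of modulus at most $Cb^d\le C/\eta$. Moreover, $\mathcal L(t^k)=1$ for $k\le d$, $\mathcal L(t^k)=0$ for $d<k\le2d$, and $|\mathcal L(t^k)|\le C\eta^{-1}b^{-k}$ for $k>2d$. Orthogonality and~\eqref{eq:KS} imply
\[
\E|\mathcal L(U)-\mathcal K(x)|^2\le C\eta^2+C\eta^{-2}\sum_{|S|>2d}(\Lambda/b)^{2|S|}\|f_S\|_2^2\le C\eta^2 .
\]
Finally, estimate $U$ at each node by the average of $\lceil\eta^{-4}\rceil$ values $f(W)$ that are independent given $x$. Each average has mean square error at most $\eta^4$, which contributes $C\eta^2$ after weighting.
\end{proof}

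\begin{corollary}\label{cor:eval}
Let $\|f\|_2\le1$ and $\eta\in(0,1)$. For a random seed $\omega$ and an independent point $z\sim\mu$, the value $\phi_{\bj,\omega}(z)$ can be estimated with mean square error $C\eta^2$ from $C\eta^{-4}$ evaluations of $f$ and $Cm\eta^{-4}$ operations.
\end{corollary}
\begin{proof}
Condition on the partition, and consider the factor $\phi^k$ in~\eqref{eq:feature}. Put $\chi_{i,0}=1$ and $\chi_{i,a}=\ell\,\mathbf 1_{i\in I_k}$ for $a\ge1$. For $\theta\in[0,1]$, apply Lemma~\ref{lem:kernel} with $x_i=(z_i,(\xi^k_{i,t})_t)$ and
\[
K_i(x_i,w_i)=\sum_{(a,t)\ne0}\theta^a\chi_{i,a}\,p_{i,a}(z_i)\,\xi^k_{i,t}\,s_{i,a,t}(w_i).
\]
These kernels have mean zero in each argument, and the moment bound holds because $2d+2\le8r$. We obtain an estimate of
\[
\mathcal K(x)=\sum_{|S(\beta,\tau)|\le3r}\theta^{|\beta|}\chi_k(\beta)\,y_{\beta,\tau}\,\xi^k_\tau\,p_\beta(z).
\]
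This is a polynomial in $\theta$ of degree at most $3r^2$, and its coefficient of $\theta^{j_k}$ is $\phi^k(z)$. Interpolation at $3r^2+1$ fixed nodes yields an estimate $\tilde\phi^k$ with mean square error $C\eta^2$. The pair $(\phi^k(z),\tilde\phi^k)$ depends only on $\xi^k$, on the $z_i$ with $i\in I_k$ and on fresh randomness. The $\ell$ pairs are therefore independent, and their second moments are at most $C$. Replacing one factor at a time shows that $\prod_k\tilde\phi^k$ has mean square error $C\eta^2$.
\end{proof}

We can now solve a sampled and regularized eigenvalue problem on the span of the features.

\begin{algo}\label{alg}
The input is an oracle for $f$ with $\|f\|_2\le1$ and $\int f\,d\mu\ge1/3$, and tolerances $0<\varepsilon'\le\varepsilon<1$.
\begin{enumerate}
\item Set $\delta=\varepsilon^2$, $N=\lceil\delta^{-4r-4}\rceil$, $\gamma=\varepsilon\delta^{4r+3}$, $\zeta=\varepsilon\varepsilon'\gamma$, $L=\lceil\zeta^{-4}\rceil$ and $\eta=\zeta\sqrt{\varepsilon/L}$.
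\item Draw the seeds that define $\Phi$, and draw independent scenarios $z^1,\dots,z^L\sim\mu$.
\item Use Corollary~\ref{cor:eval} to compute an estimate $\widetilde\Phi_k$ of $\Phi(z^k)$ for each $k$.
\item Form $\widehat A=\frac1L\sum_kf(z^k)\widetilde\Phi_k\widetilde\Phi_k^\top$ and $\widehat B=\frac1L\sum_k\widetilde\Phi_k\widetilde\Phi_k^\top$.
\item Find $v$ that maximizes $v^\top\widehat Av$, up to an error $\varepsilon$, subject to $v^\top(\widehat B+\gamma I)v=1$.
\item Return $\hat\lambda=v^\top\widehat Av$ and the scenarios $z^k$ with probabilities $\pi_k$ proportional to $(v^\top\widetilde\Phi_k)^2$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\sigma>0$ be a known bound on the standard deviation of $f$ under $\mu$, and let $0<\varepsilon'\le\varepsilon\le1/2$. There is a randomized algorithm that uses at most $C\varepsilon^{-cr}(\varepsilon')^{-c}$ evaluations of $f$ and $Cm\varepsilon^{-cr}(\varepsilon')^{-c}$ further operations, and that returns a number $\hat\lambda$ and probabilities $\pi_k$ on some of the evaluation points $z^k$. For every fixed square-integrable $g:\R^m\to\R^n$, the following holds with probability at least $1-\varepsilon$.
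\begin{itemize}
\item[(a)] $|\hat\lambda-\lambda_r(f)|\le\varepsilon\sigma$.
\item[(b)] There is $h\in\cP_r$ with $\langle f,h\rangle\ge\lambda_r(f)-\varepsilon\sigma$ and $\big|\sum_k\pi_kg(z^k)-\int gh\,d\mu\big|\le\varepsilon'\|g\|_2$.
\end{itemize}
\end{theorem}
\begin{proof}
{\em Normalization.} Draw $z^0\sim\mu$. By Markov's inequality, $\|f-f(z^0)\|_2\le\sigma':=2\sigma/\sqrt\varepsilon$ with probability at least $1-\varepsilon/2$. In that case $(f-f(z^0))/(3\sigma')+2/3$ is a valid input for Algorithm~\ref{alg}. Note that $\lambda_r$ commutes with increasing affine transformations of the cost. It therefore suffices to show that, for valid inputs, $\|g\|_2=1$ and $\varepsilon\le1/C$, Algorithm~\ref{alg} achieves (a) and (b) with errors $C\varepsilon$ and $C\varepsilon'$ and with failure probability $C\varepsilon$. The theorem then follows by running it with the tolerances $\varepsilon^2/C$ and $\varepsilon\varepsilon'/C$.

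{\em Sampling error.} Let $\Psi=(1,f,g)$, and define the arrays
\[
\Gamma=\int\Psi\otimes\Phi\Phi^\top d\mu,\qquad
\Gamma'=\frac1L\sum_k(\Psi\otimes\Phi\Phi^\top)(z^k),\qquad
\widehat\Gamma=\frac1L\sum_k\Psi(z^k)\otimes\widetilde\Phi_k\widetilde\Phi_k^\top .
\]
If a random vector $X$ has $\|X\|_{4/3}=1$, then the average of $L$ independent copies has expected distance at most $3L^{-1/4}$ from $\E X$. Indeed, the part of $X$ with $|X|\le L^{3/4}$ has second moment at most $L^{1/2}$, and the rest has first absolute moment at most $L^{-1/4}$. For fixed seeds, H\"older's inequality and Lemma~\ref{lem:hyper} give
\[
\|\Psi\otimes\Phi\Phi^\top\|_{4/3}\le\|\Psi\|_2\sum_i\|\Phi_i\|_8^2\le C\|\Phi\|_2^2,
\]
where the $\Phi_i$ are the components of $\Phi$. Thus $\E|\Gamma'-\Gamma|\le C\zeta$.

By Corollary~\ref{cor:eval} and the scaling of $\Phi$, we have $\E|\widetilde\Phi_k-\Phi(z^k)|^2\le C\eta^2$. It follows that $\E|\widetilde\Phi_k\widetilde\Phi_k^\top-\Phi(z^k)\Phi(z^k)^\top|\le C\eta$. With probability $1-C\varepsilon$ we have $\max_k|\Psi(z^k)|\le\sqrt{L/\varepsilon}$, and the expectation of $|\widehat\Gamma-\Gamma'|$ on this event is at most $C\zeta$. By Markov's inequality and Theorem~\ref{thm:compress}, the bounds
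\begin{equation}\label{eq:good}
|\widehat\Gamma-\Gamma|\le\varepsilon'\gamma,\qquad\|q-v_*^\top\Phi\|_2\le\varepsilon,\qquad\gamma|v_*|^2\le\varepsilon
\end{equation}
hold simultaneously with probability $1-C\varepsilon$. We assume them from now on.

{\em Accuracy.} Lemma~\ref{lem:hyper} and~\eqref{eq:good} imply $1/3\le\lambda_r(f)\le C$ and
\[
v_*^\top\widehat Av_*\ge\lambda_r(f)-C\varepsilon,\qquad v_*^\top(\widehat B+\gamma I)v_*\le(1+\varepsilon)^2+2\varepsilon .
\]
Hence $\hat\lambda\ge\lambda_r(f)-C\varepsilon$. Now put $u=v^\top\Phi\in V_r$. Since $\widehat B\succeq0$, we have $|v|^2\le1/\gamma$. By~\eqref{eq:good}, $\|u\|_2^2\le v^\top(\widehat B+\gamma I)v=1$ and
\begin{equation}\label{eq:contract}
\Big|\frac1L\sum_k\Psi(z^k)(v^\top\widetilde\Phi_k)^2-\int\Psi u^2d\mu\Big|\le\varepsilon'.
\end{equation}
In particular,
\[
\lambda_r(f)-C\varepsilon\le\hat\lambda\le\langle f,u^2\rangle+\varepsilon\le\lambda_r(f)\|u\|_2^2+\varepsilon\le\lambda_r(f)+\varepsilon .
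\]
This proves (a). It also shows that $\|u\|_2^2\ge1-C\varepsilon$ and that $h=u^2/\|u\|_2^2$ satisfies $\langle f,h\rangle\ge\lambda_r(f)-C\varepsilon$. Since $|\int gu^2d\mu|\le C$, dividing the $g$-component of the average in~\eqref{eq:contract} by its first component proves (b).

{\em Cost.} Step~3 takes $CNL\eta^{-4}\le C\varepsilon^{-cr}(\varepsilon')^{-c}$ evaluations, with $Cm$ operations for each. The matrices in Steps~4 and~5 have order at most $2^rN$. Under~\eqref{eq:good} the optimal value in Step~5 lies in $[0,C]$, so bisection with symmetric Gaussian elimination finds $v$ in $CN^3\log(1/\varepsilon)$ operations.
\end{proof}

Each evaluation point of this algorithm has distribution $\mu$, and none of them depends on $f$. The sampling scheme differs from ordinary Monte Carlo only in that the scenarios are correlated.

\section{Distributionally robust optimization with general convex costs}\label{sec:opt}
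We now minimize $\lambda_r(f(x,\cdot))$ over a compact convex set $X\subset\R^n$ of diameter at most $D$. We assume that $f(\cdot,z)$ is convex on $X$ for every $z$, and that an oracle returns $f(x,z)$ and a subgradient $g(x,z)$, both measurable in $z$. We also assume known bounds such that, for all $x\in X$ and all unit vectors $e$,
\begin{equation}\label{eq:bounds}
\operatorname{Var}_\mu f(x,\cdot)\le\sigma^2,\qquad\|e^\top g(x,\cdot)\|_2\le G,\qquad\|g(x,\cdot)\|_2^2\le\bar n\,G^2,
\end{equation}
where $\bar n\ge1$. One can always take $\bar n=n$. In the Lipschitz case $|g|\le G$, one can take $\bar n=1$.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass} and the conditions above hold, and let $\varepsilon\in(0,1/2]$. A randomized algorithm finds $\hat x\in X$ such that, with probability at least $1-\varepsilon$,
\[
\lambda_r(f(\hat x,\cdot))\le\inf_{x\in X}\lambda_r(f(x,\cdot))+\varepsilon(\sigma+GD).
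\]
It uses at most $C\bar n^c\varepsilon^{-cr}$ oracle calls, $C\varepsilon^{-2}$ Euclidean projections onto $X$, and $C(m+n)\bar n^c\varepsilon^{-cr}$ further operations.
\end{theorem}
\begin{proof}
The function $\mathcal F(x)=\lambda_r(f(x,\cdot))$ is a supremum of convex functions and hence convex. At an iterate $x_t$, apply Theorem~\ref{thm:main} to $f(x_t,\cdot)$ and $g(x_t,\cdot)$ with fresh randomness and with the tolerances $\varepsilon_1$ and $\varepsilon_1/\sqrt{\bar n}$. Put $\hat g_t=\sum_k\pi_kg(x_t,z^k)$. If the call succeeds, then $|\hat g_t|\le C_1G$ by Lemma~\ref{lem:hyper}, where $C_1\le C$. Integrating the subgradient inequality against the density $h$ in Theorem~\ref{thm:main}(b) gives
\[
\mathcal F(x)\ge\langle f(x,\cdot),h\rangle\ge\mathcal F(x_t)+\hat g_t^\top(x-x_t)-\varepsilon_1(\sigma+GD)\qquad\forall x\in X .
\]
Let $x_{t+1}$ be the projection of $x_t-s\hat g_t$ onto $X$, where $s=D/(C_1G\sqrt T)$. Summing the inequalities $2s\,\hat g_t^\top(x_t-x)\le|x_t-x|^2-|x_{t+1}-x|^2+s^2|\hat g_t|^2$ over $t=1,\dots,T$ shows that $\hat x=\frac1T\sum_tx_t$ satisfies
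\[
\mathcal F(\hat x)-\mathcal F(x)\le C_1GD/\sqrt T+\varepsilon_1(\sigma+GD)\qquad\forall x\in X.
\]
Choose $T=\lceil(2C_1/\varepsilon)^2\rceil$ and $\varepsilon_1=\varepsilon/(2T)$, and take a union bound over the $T$ calls.
\end{proof}

\paragraph{Two-stage programs} Consider a linear two-stage cost
\[
f(x,z)=c_1^\top x+\min_y\{c_2^\top y\;:\;Wy\ge a(z)-T(z)x\}
\]
with complete recourse, a feasible dual, and square-integrable data $a$ and $T$. The dual feasible set is then bounded, so~\eqref{eq:bounds} holds for some $\sigma$ and $G$. One oracle call amounts to solving one linear program.

\paragraph{Uncertainty quantification} Theorem~\ref{thm:main} applies with $\sigma=1/2$ to the indicator function of any Borel set. Its worst-case probability can thus be estimated to within $\varepsilon$ from $C\varepsilon^{-cr}$ membership tests. The moments of $\mu$ over the set are not needed.

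\paragraph{Moment information} Linear conditions on the density can be dualized. Let $\psi:\R^m\to\R^{n'}$ be normalized so that $\int\psi\psi^\top d\mu\preceq I$, and assume that the oracle also returns $\psi(z)$. Let $\mathcal M=\{\int\psi h\,d\mu:h\in\cP_r\}$ be the compact convex set of attainable moments.

\begin{corollary}\label{cor:moments}
In the setting of Theorem~\ref{thm:opt}, suppose that $\mathcal M$ contains the ball of known radius $\vartheta\in(0,1]$ around $b$. Then the problem
\[
\inf_{x\in X}\ \sup\Big\{\langle f(x,\cdot),h\rangle\;:\;h\in\cP_r,\ \int\psi h\,d\mu=b\Big\}
\]
can be solved to within $\varepsilon(\sigma+GD)$, with probability at least $1-\varepsilon$, using at most $C(\bar n+n')^c(\varepsilon\vartheta)^{-cr}$ oracle calls.
\end{corollary}
\begin{proof}
Fix $x$. The inner optimal value is a concave function of $b\in\mathcal M$. By Lemma~\ref{lem:hyper}, it differs from $\int f(x,\cdot)\,d\mu$ by at most $C\sigma$. It therefore has a supergradient $y$ at $b$ with $|y|\le\bar y:=C\sigma/\vartheta$. For this $y$ the inner value equals $\lambda_r(f(x,\cdot)+y^\top(b-\psi))$, and for every other $y$ this expression is an upper bound. It thus suffices to minimize the expression over $x\in X$ and $|y|\le\bar y$. Measure $x$ in units of $D$ and $y$ in units of $\bar y$. The new domain has diameter at most $3$. As $|b|\le C$, the bounds~\eqref{eq:bounds} hold with $(\sigma,G,\bar n)$ replaced by $(\sigma+\bar y,\,GD+C\bar y,\,\bar n+n')$. Now apply Theorem~\ref{thm:opt} with tolerance $\varepsilon\vartheta/C$.
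\end{proof}

For example, let $\psi$ consist of the $p_\alpha$ with $1\le|\alpha|\le k$, where $k\le r$. By Lemma~\ref{lem:hyper}, the support function of $\mathcal M$ satisfies $\lambda_r(y^\top\psi)\ge|y|/C$, so $\mathcal M$ contains a ball of radius $1/C$ around the origin. Requiring all moments up to order $k$ to agree with those of $\mu$ therefore costs a factor $m^{O(k)}$, whose exponent does not depend on $r$.

\section{Lower bounds}\label{sec:lower}
The next result shows that neither the correlation between the scenarios nor an exponential dependence on $r$ can be avoided.

\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform on $[-1,1]^m$. Suppose that an algorithm estimates $\lambda_r(f)$ to within $\varepsilon$, with probability at least $2/3$, for every $f$ with $\|f\|_2\le1$, and that it uses at most $L$ values of~$f$.
\begin{itemize}
\item[(a)] There are $\varepsilon_r>0$ and $m_r$, depending only on $r$, with the following property. If $\varepsilon\le\varepsilon_r$, $m\ge m_r$ and the evaluation points are independent draws from $\mu$, then $L\ge\frac1{13}\binom mr^{1/2}$.
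\item[(b)] If $\varepsilon<1/2$ and $m\ge r$, then $L\ge2^r/3$, even if the points are chosen adaptively.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $k\in\{r,2r+1\}$ and independent standard normal variables $g_S$, let
\[
f_k(z)=\frac12\binom mk^{-1/2}\sum_{|S|=k}g_S\prod_{i\in S}\operatorname{sign}(z_i).
\]
Then $1/4\le\|f_k\|_2\le1$ with probability tending to one as $m\to\infty$. The function $f_{2r+1}$ is orthogonal to all polynomials of degree at most $2r$, so $\lambda_r(f_{2r+1})=0$. On the other hand, $\|P_rf_r\|_2=(\sqrt3/2)^r\|f_r\|_2$. By Lemma~\ref{lem:hyper}, there is $\varepsilon_r>0$ such that $\lambda_r(f_r)\ge3\varepsilon_r$ whenever $\|f_r\|_2\ge1/4$. The distributions of the observed data in the two cases must therefore have total variation distance at least $1/3-o(1)$.

Given the points, the values of $2f_k$ form a centered Gaussian vector. Its covariance matrix $\Omega$ has unit diagonal, and the off-diagonal entries have mean square $1/\binom mk$. Thus $\E|\Omega-I|\le L\binom mk^{-1/2}$. The total variation distance between $N(0,\Omega)$ and $N(0,I)$ is at most $2|\Omega-I|$. This is trivial if $|\Omega-I|>1/2$. Otherwise the relative entropy is at most $|\Omega-I|^2/2$, and Pinsker's inequality applies. For large $m$ we conclude that $4L\binom mr^{-1/2}\ge1/3-o(1)$.

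(b) For $s\in\{\pm1\}^r$, let $f^s$ equal $2^{r/2}$ if $s_iz_i>0$ for all $i\le r$, and zero otherwise. Then $\|f^s\|_2=1$. The unit vector $q=\prod_{i\le r}(1+3s_iz_i)/2$ shows that $\lambda_r(f^s)\ge2^{r/2}(7/8)^r\ge1$. The algorithm must thus distinguish $f^s$ from the zero function. When run on the zero function, it must query the region $\{f^s\ne0\}$ with probability at least $1/3$. These $2^r$ regions are disjoint.
\end{proof}

\section{Conclusions}\label{sec:concl}
For reference measures that satisfy Assumption~\ref{ass} and for every fixed degree, we have established the following.
\begin{enumerate}
\item A worst-case expectation over SOS densities, like an ordinary expectation, can be estimated to a fixed fraction of a standard deviation from a number of scenarios that does not depend on the dimension.
\item The cost need not be polynomial in the uncertain parameters. Finite variance suffices for evaluation. For optimization it suffices, in addition, that the cost is convex in the decision and has subgradients of bounded second moment.
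\end{enumerate}
Several questions remain open.
\begin{enumerate}
\item We have not optimized the exponent $cr$, and our parameter choices lead to a constant $c$ well above one hundred. We do not know whether the exponent of $1/\varepsilon$ has to grow with $r$ at all.
\item Our proofs use the product structure of $\mu$. It is unclear whether similar results hold for the uniform measure on an arbitrary convex body.
\end{enumerate}

\end{document}
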